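# The Long-Horizon Optimal Wager for the Generalized Kelly Criterion in Games with Many Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract:** A gambler with wealth $x$ has $n$ plays of a game and maximizes the expected value of $\log(b+X)$, where $X\ge0$ is his terminal wealth and $b>0$. Cetinkaya and Parlar studied two outcomes and left the case of several opportunities open. We correct their two-outcome formula and then treat every favorable game with finitely many outcomes, a compact convex set of wagers that includes not betting, and no sure gain. We show that for large $n$ the optimal wager is close to the one-play optimal wager for the utility $w^\eta$, where $\eta\in[0,1]$ is an explicit function of $n^{-1}\log(b/x)$ and $\eta=0$ means Kelly's wager. The error is polynomially small in $n$ when $\eta$ stays away from 1, and exponentially small at fixed wealth. If a single wager maximizes the expected return, the error tends to zero uniformly over all $x>0$.

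**Keywords:** stochastic dynamic programming; gambling; nonmyopic optimal policy; turnpike

## 1. INTRODUCTION AND REVIEW OF PREVIOUS RESEARCH

Kelly [11] found that wealth grows fastest in an even-money game, won with probability $p>q=1-p$, when the fraction $p-q$ is bet at each play. Bellman and Kalaba [1] derived this rule by dynamic programming with terminal utility $\log x$, and Breiman [3] extended the growth theory to several simultaneous opportunities. Cetinkaya and Parlar [4] replaced $\log x$ by $\log(b+x)$, so that ruin has finite utility. Their main theorem gives a nonmyopic $n$-stage policy for two outcomes. They proposed the problem with several opportunities for further research.

We study that problem. Each play has outcomes $i=1,\dots,m$ with probabilities $p_i>0$, and plays are independent. A *wager* is a vector $r$ that multiplies wealth by $r_i$ when outcome $i$ occurs. If $\mathcal R$ is the set of available wagers, the optimality equation is

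$$V_n(x)=\max_{r\in\mathcal R}\sum_i p_iV_{n-1}(xr_i),\qquad V_0(x)=\log(b+x).\tag{1}$$

We denote the maximizer by $r_n^*(x)$ and assume the following throughout.

**(A)** The set $\mathcal R\subset[0,\infty)^m$ is compact and convex and contains $\mathbf 1=(1,\dots,1)$. Some wager has $\sum p_ir_i>1$, and no wager has all its coordinates greater than 1.

If no wager is favorable, Jensen's inequality shows that not betting is optimal. Assumption (A) allows incomplete markets and convex betting limits. One part of our main theorem also needs:

**(B)** The expected return $\sum p_ir_i$ has a unique maximizer on $\mathcal R$.

The game of [4] has $\mathcal R=\{(1+\alpha,1-\alpha):0\le\alpha\le1\}$ and satisfies both assumptions when $\frac12<p<1$.

The closest results are portfolio turnpike theorems. Those of Mossin [13], Leland [12], Hakansson [9], and Huberman and Ross [10] in discrete time, and of Guasoni et al. [8] in incomplete continuous-time markets, identify a single limiting policy determined by the utility at large wealth. Bian and Zheng [2] proved convergence rates in the Black–Scholes model. Yamamichi [17] obtained rates in complete factor markets, uniformly over wealth bounded away from zero, and left incomplete markets open. His bounds rely on the decay of bond prices, which does not occur when cash earns nothing. These theorems do not describe the policy when wealth is exponentially small in the horizon, where the nonmyopic behavior persists.

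A second line of work concerns the probability of beating a target growth rate. Pham [14] and Stutzer [15] showed that its best exponential rate is obtained from a power utility whose exponent depends on the target. Our exponent $\eta$ comes from the same Legendre duality. An exponential rate, however, does not determine any individual wager of the exactly optimal policy. Taga, Oymak, and Shekhar [16] describe Kelly and aggressive betting regions for the different objective of reaching a threshold by a deadline.

Section 2 corrects the formula of [4] by the standard martingale method of Cox and Huang [6]; we claim no novelty for that method. Our main result is Theorem 2 in Section 3. Under (A) and (B), it identifies the limit of the exactly optimal wager uniformly over all wealth levels. Under (A) alone, it gives rates when $\eta$ stays away from 1. We know of no earlier result of this kind. The proof compares the first play with each later play, an idea related to the counting argument in the ratio limit theorem of Chung and Erdős [5].

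## 2. THE TWO-OUTCOME PROBLEM

### 2.1. The $n$-Stage Solution

Let $\frac12<p<1$, and let $\alpha_n^*$ be the optimal fraction to bet. Define

$$B_{n,k}=\sum_{j\le k}\binom nj p^{n-j}q^j,\qquad H_{n,k}=2^{-n}\sum_{j\le k}\binom nj,\qquad x_{n,k}=\frac b{2^n}\sum_{j<k}\binom nj\Big[\Big(\frac pq\Big)^{k-j}-1\Big]$$

for $0\le k\le n$, with $x_{n,n+1}=\infty$, $B_{n-1,-1}=0$, and $B_{n-1,n}=1$.

**THEOREM 1:** Suppose $x_{n,k}<x\le x_{n,k+1}$, and put $\lambda=(x+bH_{n,k})/B_{n,k}$. Then

$$x\alpha_n^*=\lambda\,(pB_{n-1,k}-qB_{n-1,k-1})-\frac b{2^n}\binom{n-1}k,$$

$$V_n(x)=\sum_{j=0}^n\binom njp^{n-j}q^j\log\max\{b,\ \lambda(2p)^{n-j}(2q)^j\}.$$

In particular, $\alpha_n^*=1$ for $x\le b2^{-n}(p/q-1)$, and $\alpha_n^*=(p-q)(1+b/x)$ for $x\ge b[(2q)^{-n}-1]$.

**PROOF:** Let $E_0$ denote expectation for a fair coin. The likelihood ratio of the true law is $L_n=(2p)^{n-J}(2q)^J$, where $J$ is the number of losses. Put $h_n(\lambda)=E_0(\lambda L_n-b)^+$. This function is piecewise linear, with values $x_{n,k}$ at its breakpoints, and the stated $\lambda$ solves $h_n(\lambda)=x$.

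Every strategy has $E_0X=x$. Also, $X^*=(\lambda L_n-b)^+$ is the unique pointwise maximizer of $\lambda L_n\log(b+w)-w$ over $w\ge0$. Hence $X^*$ is optimal if it is attainable. We have

$$h_n(\lambda)=\tfrac12[h_{n-1}(2p\lambda)+h_{n-1}(2q\lambda)],\qquad 0\le h_{n-1}(2q\lambda)\le h_{n-1}(2p\lambda).$$

Thus the stake $\frac12[h_{n-1}(2p\lambda)-h_{n-1}(2q\lambda)]$ is feasible, and repeating this rule attains $X^*$. Substituting

$$h_{n-1}(2p\lambda)=2p\lambda B_{n-1,k}-bH_{n-1,k},\qquad h_{n-1}(2q\lambda)=2q\lambda B_{n-1,k-1}-bH_{n-1,k-1},$$

with $H_{n-1,-1}=0$ and $H_{n-1,n}=1$, gives the formula. The special cases are $k=0$ and $k=n$. ■

### 2.2. A Two-Stage Counterexample

Take $n=2$, $b=x=1$, and $p=\frac34$. Theorem 2 of [4] prescribes $\alpha_2^*=1$. Theorem 1 above gives $k=1$, $\lambda=\frac{28}{15}$, and $\alpha_2^*=\frac45$. As a check, the objective in (1) is, up to a constant, $\frac34\log(2+\alpha)+\frac3{16}\log(3-2\alpha)$, whose maximizer is $\frac45$.

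The induction in [4] selects a branch of $V_{n-1}$ according to $x$, although $V_{n-1}$ is evaluated at $x(1\pm\alpha)$. We use none of its conclusions.

## 3. NONMYOPIC OPTIMAL POLICY FOR THE MANY-OUTCOME PROBLEM

Replacing $x$ by $x/b$ changes $V_n$ only by a constant, so the lemmas and proofs take $b=1$. Write $U(w)=\log(1+w)$, and let $\bar r$ be the largest coordinate of any wager. The positive constants $K,c$ may change from line to line. They depend only on the game and, where it appears, on $\bar\eta$.

### 3.1. Preliminary Lemmas

Let $\omega_t$ be the outcome of play $t$. A strategy chooses $r^t\in\mathcal R$ as a function of $\omega_1,\dots,\omega_{t-1}$ and yields $X=x\prod_t r^t_{\omega_t}$. The attainable terminal wealths form a compact set. Two accounts can be pooled because $\mathcal R$ is convex.

Consequently, if $u$ is continuous, concave, and nondecreasing with $u(0)=0$, then $u_n(x)=\max Eu(X)$ is concave and nondecreasing in $x$, and nondecreasing in $n$. We write $V_n$ for this function when $u=U$, and $W_n$ when $u(w)=\min(w,1)$.

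**LEMMA 1:** The optimal terminal wealth $X$ for $U$ and the wager $r_n^*(x)$ are unique, and $V_n(e^s)$ is convex in $s$. Put $y_n(x)=E[X/(1+X)]$. For every $X'$ attainable from $x'$,

$$E\frac{X'}{1+X}\le\frac{x'}x\,y_n(x),\qquad V_n(x')\le V_n(x)+\Big(\frac{x'}x-1\Big)y_n(x).\tag{2}$$

Moreover,

$$\tfrac12W_n(x)\le y_n(x)\le W_n(x).\tag{3}$$

**PROOF:** Strict concavity of $U$ makes $X$ unique. Since $V_n$ is strictly increasing, different initial wealths have different optimal terminal wealths. Pooling then shows that $V_n$ is strictly concave, so the maximizer in (1) is unique. The function $V_n(e^s)$ is a supremum of convex functions of $s$.

The first inequality in (2) is the first-order condition for $X$, after rescaling $X'$. The second follows from it and the concavity of $U$. Finally, (3) follows from (2) and the inequalities $X/(1+X)\le\min(X,1)$ and $\min(X',1)\le(X'+X)/(1+X)$. ■

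For $0<\eta<1$, let $a(\eta)$ be the wager maximizing $\sum p_ir_i^\eta$. Let $a(0)$ be Kelly's wager, which maximizes $\sum p_i\log r_i$. Under (B), let $a(1)$ maximize $\sum p_ir_i$. Define

$$M(\eta)=\sum_i p_ia_i(\eta)^\eta,\qquad \pi_i(\eta)=\frac{p_ia_i(\eta)^\eta}{M(\eta)},\qquad \mu(\eta)=\sum_i\pi_i(\eta)\log a_i(\eta),$$

with $0\log0=0$. Thus $C=\mu(0)$ is Kelly's growth rate. We omit the argument $\eta$ when it is clear.

**LEMMA 2:** For $0\le\eta<1$, the wager $a(\eta)$ is unique, has positive coordinates that are not all equal, and satisfies

$$\sum_ip_ia_i^{\eta-1}r_i\le M\qquad(r\in\mathcal R).\tag{4}$$

The functions $a$ and $\mu$ are continuous on $[0,1)$, and $\mu$ is strictly increasing. Under (B), they are continuous on $[0,1]$, and the coordinates of $a(1)$ are not all equal.

**PROOF:** Uniqueness follows from strict concavity. A zero coordinate is excluded by mixing with $\mathbf 1$, and (4) is the first-order condition.

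The wager $a(\eta)$ maximizes the power mean of order $\eta$, which is the geometric mean at $\eta=0$. Mixing $\mathbf 1$ with a small amount of a favorable wager shows that the maximum exceeds 1. By (A), a constant vector cannot attain it. The power mean is jointly continuous in $(r,\eta)$, so its unique maximizer is continuous.

For distinct $\eta,\eta'\in[0,1)$, Jensen's inequality gives

$$\log M(\eta')\ge\log\sum p_ia_i(\eta)^{\eta'}>\log M(\eta)+(\eta'-\eta)\mu(\eta).$$

Adding the same inequality with $\eta,\eta'$ exchanged shows that $\mu$ is strictly increasing. ■

Without (B), we define $\mu(1)=\lim_{\eta\uparrow1}\mu(\eta)$. For general $b$, define the exponent $\eta_n(x)$ as follows:

| $x$: | $x\ge be^{-nC}$ | $be^{-n\mu(1)}<x<be^{-nC}$ | $x\le be^{-n\mu(1)}$ |
|---|---|---|---|
| $\eta_n(x)=$ | $0$ | the root of $\mu(\eta)=\frac1n\log\frac bx$ | $1$ |

By (4), $a(\eta)$ is Kelly's wager for the probabilities $\pi_i(\eta)$. In the middle region, it is therefore the wager of a Kelly gambler who is just optimistic enough to expect his logarithmic wealth to reach $\log b$ at the last play.

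Let $A=x\prod_ta_{\omega_t}$ be the terminal wealth from always using $a=a(\eta)$. Let $P^\eta$ make the outcomes independent with probabilities $\pi_i$, so that $dP^\eta/dP=A^\eta/(x^\eta M^n)$.

The next three lemmas compare the first play with the later ones. For a given strategy, put $X^{(t)}=x\prod_{s\ne t}r^s_{\omega_s}$.

**LEMMA 3:** For every strategy, play $t$, outcome $i$, and $v\ge0$,

$$p_i\,u_{n-1}(xv)\ge E[u(vX^{(t)});\ \omega_t=i].$$

**PROOF:** A gambler with wealth $xv$ and $n-1$ plays can follow the given strategy while pretending that an extra play, with outcome $i$, took place in position $t$. His terminal wealth has the law of $vX^{(t)}$ given $\omega_t=i$. ■

**LEMMA 4:** Let $0\le\eta<1$, $a=a(\eta)$, and $y=y_n(x)$. Then

$$g:=V_n(x)-\sum_ip_iV_{n-1}(xa_i)\le\frac y{(1-\eta)n}\log\frac{x^\eta M^n}y.$$

**PROOF:** Use an optimal strategy, and define a probability $Q$ by $dQ/dP=X/[(1+X)y]$. On $\{X>0\}$, convexity of $U(e^s)$ gives

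$$U(a_{\omega_t}X^{(t)})\ge U(X)+\frac X{1+X}\log\frac{a_{\omega_t}}{r^t_{\omega_t}}.$$

On $\{X=0\}$, the left side is at least $U(X)=0$. Apply Lemma 3 with $v=a_i$, sum over $i$, and average over $t$. The logarithms add up to $\log(A/X)$, so

$$g\le\frac yn\,E^Q\log\frac XA.$$

Jensen's inequality and $X/(1+X)\le X^\eta$ give

$$(1-\eta)E^Q\log\frac XA\le\log E^Q\Big(\frac XA\Big)^{1-\eta}\le\log\frac{E[XA^{\eta-1}]}y.$$

Applying (4) at each play gives $E[XA^{\eta-1}]\le x^\eta M^n$. ■

**LEMMA 5:** Let $0<\eta\le1$, assuming (B) if $\eta=1$. Let $u$ be as above, with $0<u(w)\le2w^\eta$ for $w>0$. Put

$$d(r)=1-\frac1M\sum_jp_jr_j^\eta,\qquad \Lambda=\log\frac{2x^\eta M^n}{u_n(x)}.$$

If $a_i>0$ and $\tau>0$, then

$$\frac{p_iu_{n-1}(xa_i)}{u_n(x)}\ge\pi_i-\max_{r\in\mathcal R}\Big\{\frac{|r-a|}{a_i}-\frac{d(r)}\tau\Big\}-\frac\tau2-\frac\Lambda{\tau n}.\tag{5}$$

**PROOF:** Use a strategy optimal for $u$, and now let $dQ/dP=u(X)/u_n(x)$. Put $\phi(r)=\min(1,a_i/r_i)$, with $\phi=1$ when $r_i=0$, and let $N=\sum_t\phi(r^t)1_{\{\omega_t=i\}}$.

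On $\{\omega_t=i\}$, concavity gives $u(a_iX^{(t)})\ge\phi(r^t)u(X)$. By Lemma 3, the left side of (5) is at least $E^QN/n$. Jensen's inequality, the bound $u(X)\le2X^\eta$, and successive conditioning give

$$-\tau E^QN\le\log E^Qe^{-\tau N}\le\Lambda+n\log\max_r\Gamma(r),$$

where

$$\Gamma(r)=1-d(r)-\frac{p_ir_i^\eta}M\big(1-e^{-\tau\phi(r)}\big).$$

We have $1-e^{-\tau\phi}\ge\tau\phi-\tau^2/2$ and $p_ir_i^\eta\le M$. Also,

$$\frac{p_ir_i^\eta}M\phi(r)\ge\pi_i\min\Big(\frac{r_i}{a_i},\frac{a_i}{r_i}\Big)\ge\pi_i-\frac{|r-a|}{a_i}.$$

Hence $\Gamma(r)-1\le-d(r)-\tau\pi_i+\tau|r-a|/a_i+\tau^2/2$. Using $\log\Gamma\le\Gamma-1$ proves (5). ■

**LEMMA 6:** Fix $\bar\eta<1$. For all sufficiently large $n$ and all $x$ with $\eta=\eta_n(x)\le\bar\eta$,

$$W_n(x)\ge\frac{c\,x^\eta M^n}{1+\eta\sqrt n},\tag{6}$$

$$W_n(kx)\le Kk^\eta W_n(x)\qquad(1\le k\le n).\tag{7}$$

**PROOF:** Put $a_-=\min_i a_i$ and $\gamma=\max_i a_i/a_-$. By (A), $a_-\le1$. By Lemma 2, uniformly on $[0,\bar\eta]$, the numbers $a_-$ and $\pi_i$ are bounded away from 0, and $\gamma$ is bounded away from 1 and $\infty$.

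Under $P^\eta$, the increments of $S=\log A$ are thus bounded, with variance bounded away from zero. By the Berry–Esseen theorem [7, Section XVI.5], the distribution function of the standardized sum is within $K/\sqrt n$ of the normal one. Now

$$W_n(x)\ge P(A\ge1)=x^\eta M^nE^\eta[e^{-\eta S};\ S\ge0].$$

If $\eta=0$, then $S$ has nonnegative mean, and the last expectation is at least $\frac13$ for large $n$. If $\eta>0$, then $S$ has mean zero, and there are constants $c_0,K_0$ with

$$P^\eta(0\le S\le z)\ge(c_0z-K_0)/\sqrt n\qquad(0\le z\le2\sqrt n).$$

Taking $z=K_0/c_0+\min(\sqrt n,1/\eta)$ proves (6).

Since $\min(w,1)\le w^\eta$, we have $W_n(kx)\le k^\eta x^\eta M^n$. With (6), this proves (7) when $\eta\le n^{-1/2}$.

Suppose $\eta>n^{-1/2}$ and $w\in[x,nx]$. Apply Lemma 5 to $u=\min(\cdot,1)$, with $n+1$ plays and wealth $x'=w/a_-$. Since $W_{n+1}(x')\ge W_n(x)$, (6) gives $\Lambda\le K\log n$.

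The second derivative of $v^\eta$ is at most $-\eta(1-\bar\eta)\bar r^{-2}$ on $(0,\bar r]$. Together with (4), this gives $d(r)\ge c\eta|r-a|^2$, so the maximum in (5) is at most $K\tau/\eta$. Choosing $\tau=\sqrt{\eta/n}$, we obtain

$$\frac{p_iW_n(x'a_i)}{W_{n+1}(x')}\ge\pi_i-\epsilon_n,\qquad\epsilon_n=Kn^{-1/4}\log n.$$

The left sides sum to at most 1, so each is within $m\epsilon_n$ of $\pi_i$. Comparing the outcomes with the largest and smallest $a_i$ gives

$$W_n(\gamma w)\le(1+K\epsilon_n)\gamma^\eta W_n(w).$$

Iterate this $\lceil\log k/\log\gamma\rceil\le K\log n$ times, starting at $w=x$. Since $\epsilon_n\log n$ is bounded, (7) follows. ■

### 3.2. The Optimal Wager for the $n$-Stage Problem

**THEOREM 2:** Assume (A), and let $b>0$.

**(i)** For each $\bar\eta<1$ there is a constant $K$ such that, for all $n\ge1$ and $x>0$ with $\eta=\eta_n(x)\le\bar\eta$,

$$|r_n^*(x)-a(\eta)|\le K\left(\frac{\log(e+\eta\sqrt n)}n\right)^{(1-\eta)/(2-\eta)}.$$

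In particular, $|r_n^*(x)-a(0)|\le Kn^{-1/2}$ for all $x\ge be^{-nC}$.

**(ii)** Let $A_n$ be the terminal wealth of Kelly's strategy started at $x$. There is a constant $K$ such that, for all $n\ge1$, $x>0$, and $0<\theta<1$,

$$|r_n^*(x)-a(0)|\le K\,E\min(1,b/A_n)\le K(b/x)^\theta\rho_\theta^{\,n},\qquad\rho_\theta=\sum_ip_ia_i(0)^{-\theta}<1.$$

**(iii)** If (B) also holds, then

$$\lim_{n\to\infty}\ \sup_{x>0}\,\big|r_n^*(x)-a(\eta_n(x))\big|=0.$$

**PROOF:** Cases 1 and 2 prove (i) and (ii). Case 3 completes (iii).

*Case 1 [$\eta_n(x)\le\bar\eta$]*

Since $\mathcal R$ is bounded, we may take $n$ large. Put

$$r=r_n^*(x),\qquad W=W_n(x),\qquad\varepsilon=\frac{\log(e+\eta\sqrt n)}n,\qquad\delta=\varepsilon^{1/(2-\eta)}\in[1/n,1].$$

Lemma 4, (3), and (6) give $g\le K\varepsilon W$.

Let $X$ be the optimal terminal wealth. Let $\bar X$ result from using $a=a(\eta)$ first and then playing optimally. Put $Z=(X-\bar X)/(1+X)<1$. Then $g=-E\log(1-Z)$, and $EZ\ge0$ by (2). Since $-\log(1-z)\ge z+(z^+)^2/2$ for $z<1$, we obtain $E(Z^+)^2\le2g$.

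We also have $Z^+\le X$. Split according to whether $X\le\delta$, and use the Cauchy–Schwarz inequality and (7):

$$EZ^+\le E[X;X\le\delta]+\sqrt{2gP(X>\delta)}\le\delta W_n(x/\delta)+\sqrt{2gW_n(x/\delta)}\le K\delta^{1-\eta}W.\tag{8}$$

Concavity gives $W\le W_{n-1}(x\bar r)\le(\bar r/a_-)W_{n-1}(xa_-)$ and $W_{n-1}(x\bar r)\le\bar rW$. By (3), therefore,

$$cW\le y_{n-1}(w)\le KW\qquad(xa_-\le w\le x\bar r).\tag{9}$$

Suppose $r_i>a_i$. Given $\omega_1=i$, the wealth $X$ is optimal from $xr_i$, while $\bar X$ is attainable from $xa_i$. Thus (2) gives

$$EZ^+\ge E[Z;\ \omega_1=i]\ge p_i(1-a_i/r_i)\,y_{n-1}(xr_i).$$

By (8) and (9), $(r_i-a_i)^+\le K\delta^{1-\eta}$ for every $i$. For the other direction, (2) gives

$$0\le g=\sum_ip_i[V_{n-1}(xr_i)-V_{n-1}(xa_i)]\le\sum_ip_i\,y_{n-1}(xa_i)\Big(\frac{r_i}{a_i}-1\Big).$$

By (9), $\sum(a_i-r_i)^+\le K\sum(r_i-a_i)^+$. Hence $|r-a|\le K\delta^{1-\eta}$, which is (i).

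*Case 2 [Comparison with Kelly's wager]*

Let $a=a(0)$, $A=A_n$, and $\Delta=E\min(1,1/A)$. By (4), $E[X/A]\le1$. By (2), $E[(A-X)/(1+X)]\le0$. Adding these shows that

$$G=\frac{(A-X)(A-X-1)}{A(1+X)}$$

has $EG\le0$. Now $G$ is negative only if $0<A-X<1$, and then $G\ge-\min(1,1/A)$. On the event $A\ge2(1+X)$ we have $G\ge\frac12$, so this event has probability at most $2\Delta$. Outside it, $1/(1+X)\le2\min(1,1/A)$. Consequently,

$$\beta_i:=E\Big[\frac1{1+X};\ \omega_1=i\Big]\le4\Delta.$$

We may assume $8\Delta\le\min p_i$, since otherwise the bound follows from the boundedness of $\mathcal R$. Then $r=r_n^*(x)$ has positive coordinates, because $r_i=0$ would give $\beta_i=p_i$. The wealth $Xa_{\omega_1}/r_{\omega_1}$ is attainable from $x$, so (2) yields

$$\sum_i(p_i-\beta_i)(a_i/r_i-1)\le0.$$

In particular, $r_i\ge p_ia_i/2$. Adding $\sum p_i(r_i/a_i-1)\le0$, which is (4), we obtain

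$$c|r-a|^2\le\sum_ip_i\frac{(a_i-r_i)^2}{a_ir_i}\le\sum_i\beta_i\frac{a_i-r_i}{r_i}\le K\Delta|r-a|.$$

This proves the first inequality in (ii). The second follows from $\min(1,1/A)\le A^{-\theta}$. Finally, (4) with $r=\mathbf 1$ gives $\sum p_i/a_i\le1$, so $\rho_\theta<1$ by the strict Jensen inequality.

*Case 3 [$\eta_n(x)\to1$, under (B)]*

Suppose (iii) fails along a sequence of pairs $(n,x)$ with $n\to\infty$. By (i) and compactness, we may assume that $\eta=\eta_n(x)\to1$ and $r_n^*(x)\to r\ne a(1)$. We derive a contradiction in three steps.

*Step 1: a limiting value function.* Let $A$ be generated by $a(\eta)$, and put $S=\log A$. For $\eta\ge\frac12$, the sum $\sum\pi_i\log^2a_i$ is bounded, so $S$ has $P^\eta$-variance at most $Kn$. Its mean is zero if $\eta<1$, and nonpositive if $\eta=1$. Chebyshev's inequality gives

$$\frac{V_n(x)}{\log2}\ge E\min(A,1)=x^\eta M^nE^\eta\min(e^{(1-\eta)S},e^{-\eta S})\ge\tfrac12x^\eta M^ne^{-K\sqrt n}.$$

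Since $U(w)\le w^\eta/\eta\le2w^\eta$, Lemma 5 applies to $U$ with $\Lambda=O(\sqrt n)$.

The functions $F_n(w)=V_{n-1}(xw)/V_n(x)$ are concave and nondecreasing, and satisfy $0\le F_n(w)\le\max(1,w)$. Along a further subsequence they converge locally uniformly on $(0,\infty)$ to a function $F$. Set $F(0)=F(0+)$. Then $F$ is concave and nondecreasing, and $F(e^s)$ is convex by Lemma 1. From (1),

$$\sum_ip_iF(r'_i)\le1\quad(r'\in\mathcal R),\qquad\sum_ip_iF(r_i)=1.\tag{10}$$

For a wager $r'$ with zero coordinates, the inequality follows by mixing with $\mathbf 1$. For the equality, bound each coordinate of $r_n^*(x)$ above by $r_i+\epsilon$, pass to the limit, and let $\epsilon\downarrow0$.

From now on write $a=a(1)$ and $M=M(1)$. In (5), let $n\to\infty$ and then $\tau\downarrow0$. The function $d$ converges uniformly to $1-\sum p_jr'_j/M$, which by (B) vanishes only at $r'=a$. The maximum in (5) therefore tends to zero in this iterated limit. We obtain $F(a_i)\ge a_i/M$ whenever $a_i>0$. With (10) and $F\ge0$, this forces

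$$F(a_i)=a_i/M\qquad\text{for all }i.\tag{11}$$

Thus $F$ is nonconstant. Convexity of $F(e^s)$ makes $F$ unbounded, and concavity then makes it strictly increasing. Also, (B) and $r\ne a$ give

$$\sum_i p_ir_i<M.\tag{12}$$

*Step 2: $F(w)$ is proportional to $w$ on some interval $[0,w_0]$.* Suppose first that $a$ has coordinates $0<a_i<a_j$. The concave function $F(w)-w/M$ vanishes at both and is nonnegative at 0. It therefore vanishes on $[0,a_i]$.

Otherwise $a$ equals a constant $a_+$ on a proper subset $T$ of the outcomes and is zero elsewhere. Then $F(0)=0$ by (11). Write $p_T=\sum_{i\in T}p_i$. If $r$ vanished outside $T$, Jensen's inequality and (12) would give

$$\sum_ip_iF(r_i)\le p_TF\Big(\sum_ip_ir_i/p_T\Big)<p_TF(a_+)=1,$$

contrary to (10). Hence $r_i>0=a_i$ for some $i$. Both $r$ and $a$ maximize the concave sum in (10), so each of its terms is affine on the segment joining them. Thus $F$ is proportional to $w$ on $[0,r_i]$.

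*Step 3: $F$ is linear everywhere.* Let $X$ now be optimal for $n-1$ plays from $xw_0$. By Step 2,

$$E[U(X/2)-\tfrac12U(X)]\le V_{n-1}(xw_0/2)-\tfrac12V_{n-1}(xw_0)=o(V_n(x)).$$

Fix $\delta>0$. The function $U(w/2)-\frac12U(w)$ is nonnegative, and on $[\delta,\infty)$ it is at least a positive multiple of $U(w)$. Hence $E[U(X);X>\delta]=o(V_n(x))$.

For $k>1$ and $w\le\delta$ we have $U(kw)\ge kU(w)/(1+k\delta)$. Since $kX$ is attainable from $kxw_0$, it follows that $F(kw_0)\ge kF(w_0)/(1+k\delta)$. Let $\delta\downarrow0$. Concavity gives the reverse inequality, so $F$ is linear on $[0,\infty)$.

By (11), $F(w)=w/M$. Then (10) says that $\sum p_ir_i=M$, contradicting (12). ■

### 3.3. The Two-Outcome Problem Revisited

For two outcomes, the first-order condition shows that $a(\eta)=(1+\alpha,1-\alpha)$ has $\pi_i=a_i/2$. Hence $\mu(\eta)=I(\alpha)$, where

$$I(\alpha)=\tfrac{1+\alpha}2\log(1+\alpha)+\tfrac{1-\alpha}2\log(1-\alpha).$$

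Theorem 2 gives the following policy regions, with an error that tends to zero uniformly in $x$:

| $x$: | $x\ge be^{-nC}$ | $b2^{-n}<x<be^{-nC}$ | $x\le b2^{-n}$ |
|---|---|---|---|
| $\alpha_n^*+o(1)=$ | $p-q$ | $I^{-1}\big(\frac1n\log\frac bx\big)$ | $1$ |

In the middle region, the limiting fraction does not depend on $p$. This game also shows that our two bounds for Kelly's wager have the best possible order.

**THEOREM 3:** Let $\frac12<p<1$. For large $n$, we have $\alpha_n^*-(p-q)\ge cn^{-1/2}$ at $x=be^{-nC}$. For fixed $x$ and large $n$, we have $\alpha_n^*-(p-q)\ge c_xE\min(1,b/A_n)$ with $c_x>0$.

**PROOF:** Take $b=1$ and use the notation of Theorem 1. Then $A_n=xL_n$ and

$$h_n(\lambda)=\lambda\big[1-E\min(1,1/(\lambda L_n))\big].$$

In both cases $P(xL_n\ge1)\ge\frac13$ for large $n$, so the root of $h_n(\lambda)=x$ lies in $[x,6x]$. Moreover,

$$\begin{aligned}x[\alpha_n^*-(p-q)]&=qh_{n-1}(2p\lambda)-ph_{n-1}(2q\lambda)\\&=2pq\lambda\,E\Big[\min\Big(1,\frac1{2q\lambda L_{n-1}}\Big)-\min\Big(1,\frac1{2p\lambda L_{n-1}}\Big)\Big].\end{aligned}$$

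The integrand is nonnegative. It is at least $(1-q/p)q/p$ on the event $1\le2q\lambda L_{n-1}<p/q$, which specifies exactly one number $k$ of losses.

At $x=e^{-nC}$ we have $k=nq+O(1)$. By Stirling's formula, the event has probability of order $n^{-1/2}$.

For fixed $x$ we have $k=\kappa n+O(1)$, where $\kappa=\log(2p)/\log(p/q)$. Here $q<\kappa<\frac12$, because $C>0$ and $4pq<1$. The terms of

$$E\min(1,1/A_n)=\sum_j\binom nj\min\{p^{n-j}q^j,\ 2^{-n}/x\}$$

therefore decrease geometrically on both sides of $k$, apart from boundedly many terms near $k$. The sum is thus at most a constant multiple of the probability of the event. ■

## 4. CONCLUDING COMMENTS

For the utility $\log(b+x)$, the long-horizon wager is governed by the growth rate $n^{-1}\log(b/x)$ needed to reach $b$. The gambler follows Kelly's rule if it supplies that rate. Otherwise he moves through the power-utility wagers $a(\eta)$ toward the wager with the greatest expected return. Under (A) and (B), this description is accurate uniformly over all wealth levels.

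For more than two outcomes, our description is asymptotic rather than a finite-horizon formula. We do not claim that the exponent in Theorem 2(i) is sharp for $\eta>0$, and we have no rate as $\eta\to1$. When (B) fails, parts (i) and (ii) remain valid, but the selection among wagers of equal maximal expected return is still open.
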